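# AN INFORMATION THRESHOLD FOR IMPLEMENTING STATIONARY POLICIES IN MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy $\alpha$ whose controls converge to those of a stationary policy $g$ is known to incur the same long-run average cost, provided the state process under $\alpha$ is stable. This paper replaces that proviso by a condition on the controls. The state space is countable and the system starts in the positive recurrent class of $g$. For bounded one-step likelihood ratios, the sample costs converge in probability if the accumulated relative entropy of $\alpha$ with respect to $g$ stays below a fixed fraction of a threshold, which is computed from one regeneration cycle under $g$. For randomization between two policies with deterministic transitions, the threshold is exact among sublinear entropy budgets, constant included. An almost sure version is also given. For Certainty Equivalence policies with bounded cost and a return time with finite moment of order $p>1$, the tolerated entropy is $(p-1)\log n$ in general and $p\log n$ when it grows regularly. Neither constant can be increased.

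## 1. INTRODUCTION:

Let $\{X_n\}$ and $\{U_n\}$ be the states and actions of a Markov decision process with countable state space $S$ and one-step cost $c$. The sample costs and the long-run average cost of a policy $\alpha$ are

$$J_n:=\frac1n\sum_{i=1}^n c(X_i,U_i),\qquad J(\alpha):=\limsup_n E^\alpha J_n. \tag{1.1}$$

A desirable stationary policy $g$ often depends on quantities that must be estimated on line. The controller then uses a policy $\alpha$ which only approaches $g$, and needs to know whether $J(\alpha)=J(g)$.

Mandl [12] treated this question for finite $S$. Makowski and Shwartz [11, Theorems 4.1 and 4.2] extended his method to countable $S$, and later to Polish spaces [16]. Besides convergence of the controls and recurrence under $g$, the theorems of [11] assume that *under $\alpha$* the states are tight and a solution of the Poisson equation is uniformly integrable. Occupation measure arguments [1, 5] avoid the Poisson equation but keep the tightness. Laws of large numbers for adaptive and inhomogeneous chains likewise rely on containment, or on drift or ergodicity conditions for the whole family of kernels in use [2, 7, 9, 10, 15].

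Relative entropy offers a way to place the ergodic assumptions on $g$ alone, and two extreme cases are understood. If the total entropy is finite, then the law of the states under $\alpha$ is absolutely continuous with respect to that under $g$ [8]. If time averages under $g$ concentrate exponentially, then their bias is controlled by the entropy *rate*. This is the approach of Dupuis et al. [6] and of Birrell and Rey-Bellet [4], which is the closest earlier work in method. Neither case covers a system with polynomial tails driven by a root-$n$ consistent estimator, whose entropy grows like $\log n$.

The present paper determines how much entropy can be tolerated. The threshold is defined for every positive recurrent chain, with no regularity imposed on its tails. Theorem 4.1 proves convergence below it, with no stability assumption under $\alpha$. Theorem 5.1 proves failure above it in every model where the randomization between two policies is the only source of noise.

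The results are easiest to state for the steering problem of [11]. There $g$ randomizes between two stationary policies with bias $\eta^*\in(0,1)$, while $\alpha$ uses an estimate $\eta_n$. Let $\bar K_n$ be the sum, over $i\le n$, of the relative entropies of a coin of bias $\eta_i$ with respect to one of bias $\eta^*$. Let $\tau$ be the return time to a reference state under $g$. If the cost is bounded and the system starts in the recurrent class, then each entry below, holding almost surely, implies $J_n\to J(g)$ almost surely.

| Moment under $g$ | Arbitrary growth | Regular growth |
|---|---|---|
| $E\tau^p<\infty$, $p>1$ | $\limsup \bar K_n/\log n<p-1$ | $\lim \bar K_n/\log n<p$ |
| $Ee^{\lambda\tau^\beta}<\infty$, $0<\beta<1$ | $\bar K_n=o(n^\beta)$ | $\lim \bar K_n/n^\beta<\lambda$ |
| $Ee^{\lambda\tau}<\infty$ | $\bar K_n=o(n)$ | $\bar K_n=o(n)$ |

The four entries of the first two rows are best possible over the corresponding classes of models. The last row, which is in the spirit of [4], holds whenever $\eta_n\to\eta^*$.

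Sections 2 and 3 describe the model and the policies. The convergence results are proved in Section 4 and their converses in Section 5.

Throughout, $1[\cdot]$ is an indicator and logarithms are natural. For a measure $\nu$ on $S$, $\nu(f):=\sum_x\nu(x)f(x)$. The letter $C$ denotes finite constants.

## 2. MODEL AND ASSUMPTIONS:

**The controlled process**

The action space $U$ is Polish. The transition probabilities $p_{xy}(u)$ and the cost $c(x,u)$ are Borel in $u$. A policy $\alpha$ specifies the conditional law $\alpha_n(\cdot\,;H_n)$ of $U_n$ given $H_n=(X_1,U_1,\dots,X_n)$, and $\mathcal F_n:=\sigma(H_n)$. Put

$$q_n(y):=\int p_{X_ny}(u)\,\alpha_n(du;H_n),\qquad c_n:=\int c(X_n,u)\,\alpha_n(du;H_n),$$

so that $q_n(y)=P^\alpha[X_{n+1}=y\mid\mathcal F_n]$.

A weight $w:S\to[1,\infty)$ is fixed, and all costs satisfy $|c(x,u)|\le Cw(x)$. For bounded costs one takes $w\equiv1$.

**The reference chain**

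For the stationary policy $g$, put

$$q(x,y):=\int p_{xy}(u)\,g(du;x),\qquad \bar c(x):=\int c(x,u)\,g(du;x).$$

The symbols $P_x$ and $E_x$ refer to the chain with matrix $q$ started at $X_1=x$. Fix a state $z$ and define

$$\tau:=\min\{n\ge1:X_{n+1}=z\},\qquad W:=\sum_{i=1}^{\tau}w(X_i).$$

The first *cycle* is $\{1,\dots,\tau\}$, and a new cycle begins at each later visit to $z$. The sums of $w(X_i)$ over successive cycles are denoted by $W_1=W,W_2,\dots$. Two assumptions are made.

**(A1):** Under $g$, the state $z$ is accessible from every state, and $m:=E_zW<\infty$.

Under (A1), $q$ has a unique invariant probability $\pi$, and $\pi(w)=m\pi(z)$.

**(A2):** The initial state lies a.s. in $\{x:\pi(x)>0\}$.

The target value is $J^*:=\pi(\bar c)$. For bounded costs, (A1)–(A2) give $J^*=J(g)$.

**The threshold**

Let $N_n:=\sum_{i\le n}1[X_i=z]$, $M:=\lceil m\rceil+1$, and

$$R_n:=\sum_{i=1}^n w(X_i)-mN_n. \tag{2.1}$$

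For $0<\delta<1$, define the event

$$A(\delta,n):=\{R_s>\delta n\text{ for some } s\le Mn\text{ with }N_s\le n\},$$

which depends only on $X_1,\dots,X_{Mn}$.

The restriction $s\le Mn$ can be dropped without changing this event. Indeed, if $s>Mn$ and $N_s\le n$, then already $R_{Mn}\ge(M-m)n>\delta n$. Moreover, $R_s$ increases within each cycle. Hence, on paths that start at $z$ and have finite cycles,

$$A(\delta,n)=\Big\{\max_{k\le n}\sum_{j=1}^k(W_j-m)>\delta n\Big\}. \tag{2.2}$$

The *threshold* is

$$\Gamma_\delta(n):=\min\{n,\,-\log P_z[A(\delta,n)]\}. \tag{2.3}$$

It depends only on the law of $W$ under $P_z$, and it tends to infinity by the strong law of large numbers. The following estimates are classical in substance [3, 13].

**Lemma 2.1.** *Assume (A1) and let $0<\delta<1$.*

*(a) If $E_zW^p<\infty$ with $p>1$, then $\Gamma_\delta(n)\ge(p-1)\log n-C$.*

*(b) If $E_ze^{\lambda W^\beta}<\infty$ with $\lambda>0$ and $0<\beta\le1$, then $\liminf_n\Gamma_\delta(n)/n^\beta>0$.*

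**Proof:** Suppose $a,s>0$ satisfy

$$E_ze^{s(W\wedge a)}\le1+s(m+\delta/2). \tag{2.4}$$

Then $\exp\{s\sum_{j\le k}(W_j\wedge a-m-\delta/2)\}$ is a supermartingale, and the maximal inequality gives

$$P_z[A(\delta,n)]\le nP_z[W>a]+e^{-s\delta n/2}. \tag{2.5}$$

To check (2.4), use $e^x\le1+x+x^re^x$, which holds for $x\ge0$ and $1\le r\le2$.

For (a), take $r=p\wedge2$, $s=2p\log n/(\delta n)$ and $a=(r-1)\delta n/(4p)$. Then $s^{r-1}e^{sa}=(s\sqrt n)^{r-1}\to0$, so (2.4) holds for large $n$. The right side of (2.5) is $O(n^{1-p})$.

For (b), choose $0<\epsilon\le\lambda/2$ with $\epsilon E_z[W^2e^{\lambda W^\beta/2}]\le\delta/2$. Take $r=2$, $a=n$ and $s=\epsilon n^{\beta-1}$. Since $s\le\epsilon$ and $s(W\wedge n)\le\epsilon W^\beta$, (2.4) holds. The right side of (2.5) is at most $Cne^{-\lambda n^\beta}+e^{-\epsilon\delta n^\beta/2}$. □

Other initial states cost only a constant factor. If $\pi(x)>0$, some path leads from $z$ to $x$ without revisiting $z$, with probability $1/C_x>0$. Prefixing this path can only increase $\tau$ and $W_1$. Therefore

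$$P_x[\tau>n]\le C_xP_z[\tau>n],\qquad P_x\Big[\max_{k\le n}\sum_{j\le k}(W_j-m)>\delta n\Big]\le C_xe^{-\Gamma_\delta(n)}. \tag{2.6}$$

## 3. IMPLEMENTATIONS:

**A convergence condition**

Convergence of the controls is needed only on average, and one state at a time.

**(C′):** For all $x,y$ in $S$,

$$\Delta_n(x,y):=\frac1n\sum_{i=1}^n1[X_i=x]\Big(|q_i(y)-q(x,y)|+|c_i-\bar c(x)|\Big)\longrightarrow0.$$

This condition may hold in probability under $P^\alpha$, almost surely, or at a given sample point. Condition (C) of [11] asks that $\alpha_n(\cdot\,;H_n)-g(\cdot\,;X_n)\to0$ weakly in probability. It implies (C′) in probability when $p_{xy}(\cdot)$ and $c(x,\cdot)$ are continuous.

**The information of a policy**

Define

$$D_n:=\sum_yq_n(y)\log\frac{q_n(y)}{q(X_n,y)}\in[0,\infty],\qquad K_n:=\sum_{i=1}^nD_i. \tag{3.1}$$

The random variable $K_n$ is the *information* spent by $\alpha$ up to time $n$. Sharp constants will be obtained under the following condition.

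**(B):** There is a constant $B\ge1$ such that $q_n(y)\le Bq(X_n,y)$ a.s. for all $n$ and $y$.

Under (B), $D_n\le\log B$. If (A2) also holds, the process never leaves $\{\pi>0\}$.

**Certainty Equivalence policies**

Given stationary policies $\underline g$ and $\overline g$, let $f^\eta:=\eta\overline g+(1-\eta)\underline g$. In the steering problem, $g=f^{\eta^*}$, where $J(f^{\eta^*})$ equals a prescribed value strictly between $J(\underline g)$ and $J(\overline g)$. This forces $0<\eta^*<1$, which is the only property of $\eta^*$ used below. The implementation is

$$\alpha_n(\cdot\,;H_n)=\eta_n\overline g(\cdot\,;X_n)+(1-\eta_n)\underline g(\cdot\,;X_n), \tag{3.2}$$

where $\eta_n$ is $\mathcal F_n$-measurable with values in $[0,1]$. Put $\sigma^2:=\eta^*(1-\eta^*)$ and

$$d(\eta):=\eta\log\frac{\eta}{\eta^*}+(1-\eta)\log\frac{1-\eta}{1-\eta^*},\qquad \bar K_n:=\sum_{i=1}^nd(\eta_i).$$

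Every policy (3.2) satisfies (B), with $B=1/\min(\eta^*,1-\eta^*)$. The log-sum inequality gives $D_n\le d(\eta_n)$. Also,

$$2(\eta-\eta^*)^2\le d(\eta)\le\frac{(\eta-\eta^*)^2}{\sigma^2},\qquad d(\eta)\sim\frac{(\eta-\eta^*)^2}{2\sigma^2}\ \text{ as }\eta\to\eta^*. \tag{3.3}$$

Finally, (C′) follows from $n^{-1}\sum_{i\le n}|\eta_i-\eta^*|\to0$, and hence from $\bar K_n=o(n)$, in the same mode of convergence. No continuity in $u$ is needed for these policies.

## 4. CONVERGENCE RESULTS:

**Reduction to a single sum**

The first step is an occupation measure argument of the kind used in [1, 5]. It shows that only an upward drift of $R_n$ has to be excluded. Let $\nu_n(x):=n^{-1}\sum_{i\le n}1[X_i=x]$.

**Lemma 4.1.** *Assume (A1). Outside a $P^\alpha$-null set, the following statements hold along every sequence of indices $n\to\infty$ on which all the $\Delta_n(x,y)$ tend to zero.*

*(a) For each finite $F\subset S$, every limit point of $R_n/n-\nu_n(w1_{F^c})$ lies in $[-\pi(w1_{F^c}),0]$. In particular, $\liminf R_n/n\ge0$.*

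*(b) If $\limsup R_n/n\le0$, then $J_n\to J^*$.*

**Proof:** The strong law for bounded martingale differences gives, a.s. and for all $x,y$,

$$\frac1n\sum_{i\le n}\big(1[X_{i+1}=y]-q_i(y)\big)\to0,\qquad \frac1n\sum_{i\le n}1[X_i=x]\big(c(X_i,U_i)-c_i\big)\to0. \tag{4.1}$$

Along the given sequence, it follows that $\nu_n(y)\ge\sum_{x\in F}\nu_n(x)q(x,y)+o(1)$ for each finite $F$. Any pointwise limit point $\nu$ of $\{\nu_n\}$ thus satisfies $\nu\ge\nu q$. The two sides have the same finite mass, so $\nu=\nu q$, and $\nu=\theta\pi$ for some $\theta\in[0,1]$. Along the corresponding subsequence,

$$\frac{R_n}{n}-\nu_n(w1_{F^c})=\nu_n(w1_F)-m\nu_n(z)\longrightarrow-\theta\,\pi(w1_{F^c}),$$

because $m\pi(z)=\pi(w)$. This proves (a).

Under the hypothesis of (b), part (a) gives $\limsup\nu_n(w1_{F^c})\le\pi(w1_{F^c})$. The right side is small for large $F$, and $w\ge1$, so every limit point has $\theta=1$. By (4.1), the contribution to $J_n$ of the states in $F$ tends to $\pi(\bar c1_F)$. The remaining contribution is at most $C\nu_n(w1_{F^c})$ in absolute value. Let $F\uparrow S$. □

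Suppose now that (C′) holds in probability. Passing to almost surely convergent subsequences shows that $R_n^-/n\to0$ in probability, and that

$$R_n^+/n\to0\text{ in probability}\quad\Longrightarrow\quad J_n\to J^*\text{ in probability}. \tag{4.2}$$

If $w\equiv1$ and the states are tight under $\alpha$, then Lemma 4.1(a) supplies the premise of (4.2). This recovers the known result for bounded costs. The next step derives that premise from the controls instead.

**A change of measure**

Define

$$r_i:=\frac{q_i(X_{i+1})}{q(X_i,X_{i+1})}\in(0,\infty],\qquad \ell_n:=\sum_{i\le n}\log r_i,\qquad K_{t,h}:=\sum_{i=t}^{t+h-1}D_i.$$

If $A$ is an event determined by $X_1,\dots,X_{h+1}$, then $A_t$ denotes the same event for $X_t,\dots,X_{t+h}$. The next lemma is a conditional form of the likelihood ratio argument used for converses in hypothesis testing.

**Lemma 4.2.** *(a) For all $a,b>0$,*

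$$P^\alpha[A_t,\ K_{t,h}\le b\mid\mathcal F_t]\le e^aP_{X_t}[A]+\frac{b+1}{a}.$$

*(b) Assume (B). For each $\kappa\in(0,1)$ there is $\gamma>0$, depending only on $\kappa$ and $B$, such that for all $G>0$,*

$$P^\alpha[A_t,\ K_{t,h}\le\kappa G\mid\mathcal F_t]\le\big(1+e^GP_{X_t}[A]\big)e^{-\gamma G}.$$

*(c) Assume (B). Almost surely, $\sup_n(|\ell_n-K_n|-\epsilon K_n)<\infty$ for every $\epsilon>0$.*

**Proof:** Write $\ell:=\sum_{i=t}^{t+h-1}\log r_i$. For every $y$,

$$E^\alpha\big[1[X_{i+1}=y]/r_i\mid\mathcal F_i\big]\le q(X_i,y).$$

Iterating and summing over the paths in $A$ gives $E^\alpha[1[A_t]e^{-\ell}\mid\mathcal F_t]\le P_{X_t}[A]$. Hence

$$P^\alpha[A_t,\ K_{t,h}\le b\mid\mathcal F_t]\le e^aP_{X_t}[A]+P^\alpha[\ell>a,\ K_{t,h}\le b\mid\mathcal F_t]. \tag{4.3}$$

For (a), let $\ell'$ be the sum of those terms $\log r_i$ of $\ell$ for which $D_t+\dots+D_i\le b$. This selection is $\mathcal F_i$-measurable, and $\ell'=\ell$ on $\{K_{t,h}\le b\}$. Given $\mathcal F_t$, the mean of $\ell'$ is at most $b$ and the mean of $e^{-\ell'}$ is at most 1. Since $(\ell')^-\le e^{-\ell'}$, the mean of $(\ell')^+$ is at most $b+1$. Markov's inequality and (4.3) give (a).

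Now assume (B). For $|\theta|<1$, put $k_\theta:=(1+\theta)B^\theta$. For $0\le\rho\le B$,

$$\rho^{1+\theta}-1-(1+\theta)(\rho-1)\le\theta k_\theta(\rho\log\rho-\rho+1).$$

Indeed, the right side minus the left vanishes at $\rho=1$ together with its derivative, and its second derivative is $\theta(1+\theta)(B^\theta-\rho^\theta)/\rho\ge0$. Substitute $\rho=q_i(y)/q(X_i,y)$ and sum against $q(X_i,y)$. This gives $E^\alpha[r_i^\theta\mid\mathcal F_i]\le1+\theta k_\theta D_i$, so that

$$\exp\{\theta(\ell_n-k_\theta K_n)\}\ \text{ is a supermartingale with respect to }\{\mathcal F_{n+1}\}. \tag{4.4}$$

For (b), take $b=\kappa G$ and $a=(1+\kappa)G/2$ in (4.3), and choose $\theta>0$ with $k_\theta\kappa<(1+\kappa)/2$. By (4.4), the last term of (4.3) is at most $e^{-\theta(a-k_\theta b)}$. Thus (b) holds with

$$\gamma=\min\Big\{\frac{1-\kappa}{2},\ \theta\Big(\frac{1+\kappa}{2}-k_\theta\kappa\Big)\Big\}.$$

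For (c), note that the supermartingales (4.4) are nonnegative, hence a.s. bounded. Let $\theta\to0$ through rationals of both signs, so that $k_\theta\to1$. □

**Convergence in probability**

These preparations lead to the main result.

**Theorem 4.1.** *Assume (A1), (A2), and (C′) in probability. Suppose that one of the following holds.*

*(i) Condition (B) holds, and for each $\delta\in(0,1)$ there is $\kappa\in(0,1)$ with $P^\alpha[K_n\le\kappa\Gamma_\delta(n)]\to1$.*

*(ii) For each $\delta\in(0,1)$, $K_n/\Gamma_\delta(n)\to0$ in probability.*

*Then $J_n\to J^*$ in probability under $P^\alpha$. If $c$ is bounded, the convergence holds in $L^1(P^\alpha)$ and $J(\alpha)=J(g)$.*

**Proof:** Fix $\delta$. At most $\min(n,N_n+1)$ cycles have begun by time $n$, so

$$R_n\le m+\max_{k\le n}\sum_{j\le k}(W_j-m).$$

By (2.6), the event $A:=\{R_n>2\delta n\}$ satisfies $P_x[A]\le C_xe^{-\Gamma_\delta(n)}$ whenever $\pi(x)>0$ and $n\ge m/\delta$.

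Apply Lemma 4.2 with $t=1$, $h=n$ and $G=\Gamma_\delta(n)$. In case (i), part (b) gives

$$P^\alpha[A,\ K_n\le\kappa G\mid X_1]\le(1+C_{X_1})e^{-\gamma G}.$$

In case (ii), part (a) with $a=G/2$ and $b=\epsilon G$ gives, for every $\epsilon>0$,

$$P^\alpha[A,\ K_n\le\epsilon G\mid X_1]\le C_{X_1}e^{-G/2}+2\epsilon+2/G.$$

Since $G\to\infty$, bounded convergence yields $P^\alpha[R_n>2\delta n]\to0$ in both cases. As $\delta$ is arbitrary, (4.2) applies. □

For unbounded costs, the theorem requires no integrability under $\alpha$. If the costs $c(X_n,U_n)$ are uniformly integrable, as assumed in [11], then it also gives convergence in $L^1$ and $J(\alpha)=J^*$.

**Almost sure convergence**

The next theorem separates two ways of using information. The total amount determines whether $\alpha$ can leave $z$ forever. The amount spent in a short window determines whether $\alpha$ can distort the averages temporarily.

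Let $\psi$ be nondecreasing and unbounded, with $P_z[\tau>n]\le Ce^{-\psi(n)}$. Consider the following pathwise conditions.

**(I1):** $\displaystyle\liminf_n K_n/\psi(n)<1$.

**(I2):** For every $\delta\in(0,1)$ there is an integer $k\ge1$ such that

$$\limsup_n\frac{K_{(k+M)n}-K_{kn}}{\Gamma_\delta(n)}<1.$$

**Theorem 4.2.** *Assume (A1), (A2), (B), and $E_zW^r<\infty$ for some $r>1$. Then $J_n\to J^*$ at $P^\alpha$-almost every sample point where (C′), (I1) and (I2) hold.*

**Proof:** *Step 1: the state $z$ is visited infinitely often.* Fix $t\ge1$ and rationals $0<\kappa<\kappa'<1$. Let $h_j:=\min\{n:\psi(n)\ge j\}$. By (2.6) and Lemma 4.2(b),

$$P^\alpha[X_i\ne z\text{ for }t<i\le t+h_j,\ K_{t,h_j}\le\kappa'j\mid\mathcal F_t]\le(1+CC_{X_t})e^{-\gamma j}.$$

Almost surely, only finitely many of these events occur.

Suppose $K_n\le\kappa\psi(n)$ for infinitely many $n$. For such an $n$, put $j=\lfloor\psi(n)\rfloor$. Then $h_j\le n$, and for large $n$,

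$$K_{t,h_j}\le K_{h_j}+t\log B\le\kappa(j+1)+t\log B\le\kappa'j.$$

Hence $z$ is visited after time $t$. There are countably many choices of $t,\kappa,\kappa'$, so the claim holds a.s. on (I1).

*Step 2: the sum $R_n$ does not drift upward.* Fix an integer $k\ge1$ and rationals $\delta,\kappa\in(0,1)$. Let $T_1$ be the first visit to $z$. Recursively, put $n_j:=\lceil T_j/k\rceil$ and let $T_{j+1}$ be the $n_j$-th return to $z$ after $T_j$. These stopping times are a.s. finite on (I1), and

$$T_{j+1}\ge T_j+n_j\ge(1+1/k)T_j. \tag{4.5}$$

Call stage $j$ *bad* if $T_j<\infty$ and the path starting at time $T_j$ belongs to $A(\delta,n_j)$. Apply Lemma 4.2(b) on each event $\{T_j=t\}$, and then Lemma 2.1(a). On $\{T_j<\infty\}$ this gives

$$P^\alpha\big[\text{stage }j\text{ is bad},\ K_{T_j,Mn_j}\le\kappa\Gamma_\delta(n_j)\mid\mathcal F_{T_j}\big]\le2e^{-\gamma\Gamma_\delta(n_j)}\le Cn_j^{-\gamma(r-1)}.$$

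By (4.5), the right side is dominated by a deterministic, summable geometric sequence. So a.s. only finitely many of these events occur.

Since $k(n_j-1)<T_j\le kn_j$,

$$K_{T_j,Mn_j}\le K_{(k+M)n_j}-K_{kn_j}+k\log B.$$

Consequently, where the upper limit in (I2) is less than $\kappa$, only finitely many stages are bad.

If stage $j$ is not bad, then $R_s-R_{T_j-1}\le\delta n_j$ for $T_j\le s<T_{j+1}$. Also, $n_1+\dots+n_j\le2T_j$ by (4.5). Hence $R_s\le2\delta s+O(1)$ as $s\to\infty$.

The parameters range over a countable set, so $\limsup R_s/s\le0$ a.s. on (I1)–(I2). Lemma 4.1(b) completes the proof. □

**Moment conditions**

A *majorant* of the information is a sequence $K'_n=\sum_{i\le n}D'_i$ with $D'_i\ge D_i$. Examples are $K_n$ itself and, for policies (3.2), $\bar K_n$.

**Corollary 4.1.** *Assume (A1), (A2), (B), and (C′) almost surely, and let $K'_n$ be a majorant. Then $J_n\to J^*$ a.s. in each of the following cases, all limits being almost sure.*

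*(a) $E_zW^p<\infty$ with $p>1$, and $\limsup K_n/\log n<p-1$.*

*(b) $E_z\tau^p<\infty$ and $E_zW^r<\infty$ with $p,r>1$, and $K'_n/\log n$ has a limit less than $p$.*

*(c) $E_ze^{\lambda W^\beta}<\infty$ with $\lambda>0$ and $0<\beta\le1$, and $K_n/n^\beta\to0$.*

*(d) $E_ze^{\lambda W^\beta}<\infty$ with $\lambda>0$ and $0<\beta<1$, and $K'_n/n^\beta$ has a limit less than $\lambda$.*

**Proof:** Since $\tau\le W$, Markov's inequality allows $\psi(n)=p\log n$ in (a) and (b), and $\psi(n)=\lambda n^\beta$ in (c) and (d). This gives (I1).

Condition (I2) follows from Lemma 2.1. In (a) and (c), take $k=1$. In (b), the numerator of (I2) is $o(\log n)$. In (d), it is at most $\lambda((k+M)^\beta-k^\beta+o(1))n^\beta$, and $(k+M)^\beta-k^\beta\to0$ as $k\to\infty$. □

With $w\equiv1$ and $K'_n=\bar K_n$, this proves the table of Section 1. Two cases can be stated directly in terms of the estimates.

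**Corollary 4.2.** *Assume (A1) and (A2). Let $c$ be bounded and let $\alpha$ have the form (3.2), with $0<\eta^*<1$.*

*(a) If $E_ze^{\lambda\tau}<\infty$ for some $\lambda>0$ and $\eta_n\to\eta^*$ in probability, then $J(\alpha)=J(g)$.*

*(b) Suppose $E_z\tau^p<\infty$ with $p>1$, and that almost surely $\eta_n\to\eta^*$ and*

$$\frac1{\log n}\sum_{i\le n}(\eta_i-\eta^*)^2\longrightarrow v<2p\,\eta^*(1-\eta^*). \tag{4.6}$$

*Then $J_n\to J(g)$ a.s., and $J(\alpha)=J(g)$.*

**Proof:** In (a), (3.3) gives $K_n/n\to0$ in probability. Apply Lemma 2.1(b) and Theorem 4.1. In (b), (3.3) gives $\bar K_n/\log n\to v/(2\sigma^2)<p$. Apply Corollary 4.1(b). □

The convergence in (4.6) is the *quadratic strong law*, familiar from stochastic approximation [14], where $v$ is the asymptotic variance of the estimator.

## 5. CONVERSE RESULTS:

Throughout this section, $g=f^{\eta^*}$ with $0<\eta^*<1$. A model is *noiseless* if $\overline g$ and $\underline g$ move each state $x$ to single successors $x^+$ and $x^-$, which may coincide.

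When $w\equiv1$, the cost $c^0(x,u):=1[x\ne z]$ will serve as a test. For this cost, $J^*=1-\pi(z)$ and

$$R_n/n=m(J_n-J^*). \tag{5.1}$$

**Information spent in bursts**

The first construction uses Doob's device of conditioning a chain on a rare event. The starting times of the conditioning are averaged, so that the biases still converge in probability.

**Theorem 5.1.** *Consider any noiseless model satisfying (A1)–(A2). Let $\{b_n\}$ be positive and nondecreasing, with $b_n=o(n)$ and $\limsup b_n/\Gamma_\delta(n)>1$ for some $\delta\in(0,1)$. Then there are $\kappa<1$ and a policy (3.2) such that:*

*(a) $\limsup K_n/b_n\le\kappa$ a.s., $K_n=\bar K_n$, and (C′) holds a.s.;*

*(b) $\eta_n\to\eta^*$ in probability;*

*(c) for at least one of the costs $w(x)$ and $1[x=z]$, $J_n$ does not converge to $J^*$ in probability.*

*If $w\equiv1$, then $J(\alpha)>J(g)$ for the cost $c^0$.*

**Proof:** Choose $\kappa<1$ such that $\Gamma_\delta(n)\le\kappa b_n<n$ for infinitely many $n$. Integers $n_1<n_2<\cdots$ will be selected among these. Put $G_j:=\Gamma_\delta(n_j)$ and $A^j:=A(\delta,n_j)$, so that $P_z[A^j]=e^{-G_j}$. Define

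$$Z_j:=\frac1{n_j}\sum_{t=n_j+1}^{2n_j}\Big(1[X_t\ne z]+1[X_t=z]\,e^{G_j}\,1[A^j_t]\Big). \tag{5.2}$$

Then $0\le Z_j\le e^{G_j}$ and $E^g[Z_j\mid X_1,\dots,X_{n_j}]=1$. Moreover, $Z_j$ is determined by the states up to time $t_j:=(M+2)n_j$.

Select the $n_j$ inductively so that $n_j\ge t_{j-1}$, $G_1+\dots+G_{j-1}\le G_j/j$, and

$$\frac1{n_j}\sum_{t=n_j+1}^{2n_j}E^g\big[Z_1\cdots Z_{j-1}1[X_t=z]\big]\ge\frac{\pi(z)}2. \tag{5.3}$$

This is possible by the ergodic theorem, since $Z_1\cdots Z_{j-1}$ is bounded, has mean 1, and does not depend on the choice of $n_j$.

Let $L_s:=1$ for $s\le n_1$, and

$$L_s:=Z_1\cdots Z_{j-1}\,E^g[Z_j\mid X_1,\dots,X_s],\qquad n_j\le s\le n_{j+1}.$$

This is a nonnegative $P^g$-martingale, and $L_s$ is a function of $X_1,\dots,X_s$. When $L_s>0$, put

$$\eta_s:=\eta^*\,\frac{L_{s+1}(X_1,\dots,X_s,X_s^+)}{L_s(X_1,\dots,X_s)},$$

and otherwise put $\eta_s:=\eta^*$.

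The martingale property shows that $\eta_s\in[0,1]$, that $\eta_s=\eta^*$ when $X_s^+=X_s^-$, and that $r_s=L_{s+1}/L_s$. Thus $L_s$ is the density of the law of $(X_1,\dots,X_s)$ under $\alpha$ with respect to its law under $g$. Also, $D_s=d(\eta_s)$.

*Proof of (a).* For $n_j\le s<n_{j+1}$,

$$\ell_s=\log L_{s+1}\le G_1+\dots+G_j\le(1+1/j)\kappa b_s.$$

Since $b_s\to\infty$, Lemma 4.2(c) gives $\limsup K_s/b_s\le\kappa$ a.s. In particular, $\bar K_s=K_s=o(s)$, which implies (C′).

*Proof of (b).* Conditioning on $X_1,\dots,X_s$ gives

$$E^g|L_{s+1}-L_s|=2E^\alpha|\eta_s-\eta^*|. \tag{5.4}$$

Fix $j$, and let $Y_i:=e^{G_j}P_z[A^j\mid X_1,\dots,X_i]$ and $e_i:=E_z|Y_{i+1}-Y_i|$. Pinsker's inequality for the densities $Y_{i+1}$ and $Y_i$ gives

$$e_i^2\le2\big(E_z[Y_{i+1}\log Y_{i+1}]-E_z[Y_i\log Y_i]\big).$$

The right sides sum to $2G_j$, and $e_i=0$ for $i\ge Mn_j$. Hence $\sum_ie_i\le(2Mn_jG_j)^{1/2}$.

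Let $n_j\le s<n_{j+1}$. The term of index $t$ in (5.2) contributes nothing to $L_{s+1}-L_s$ if $t>s$. If $t\le s$, the Markov property at time $t$ shows that its contribution has mean absolute value at most $e_{s-t+1}/n_j$. Therefore

$$E^g|L_{s+1}-L_s|\le(2MG_j/n_j)^{1/2}.$$

This tends to zero, and (5.4) gives (b).

*Proof of (c).* Let $\Omega_j$ be the event that $X_t=z$ and $A^j_t$ both hold for some $t\in(n_j,2n_j]$. By (5.2), the Markov property and (5.3),

$$P^\alpha[\Omega_j]=E^g\big[Z_1\cdots Z_j1[\Omega_j]\big]\ge\pi(z)/2.$$

On $\Omega_j$, some increment of $R$ up to time $t_j$ exceeds $\delta n_j$. Hence $\max_{s\le t_j}|R_s|>\delta n_j/2$ on this event.

Suppose that $n^{-1}\sum_{i\le n}w(X_i)\to\pi(w)$ and $N_n/n\to\pi(z)$ in probability. Both partial sums are nondecreasing. Comparing them with their values on a grid of mesh $\epsilon n$, and letting $\epsilon\to0$, gives $\max_{s\le n}|R_s|/n\to0$ in probability. This is a contradiction, and (c) follows.

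Finally, let $w\equiv1$. The sequence $R_n/n$ is then bounded. Its negative part tends to zero by Lemma 4.1(a), while the sequence itself does not tend to zero in probability. Thus $\limsup E^\alpha R_n/n>0$, and (5.1) gives $J(\alpha)>J(g)$. □

Together with Theorem 4.1, this yields two exact statements.

**Corollary 5.1.** *Consider a noiseless model satisfying (A1)–(A2), with $w\equiv1$. Call a policy (3.2) consistent if $\eta_n\to\eta^*$ in probability, and successful if $J(\alpha)=J(g)$ for every bounded cost.*

*(a) Let $\{b_n\}$ be positive and nondecreasing, with $b_n=o(n)$. Every consistent policy with $P^\alpha[K_n\le\kappa b_n]\to1$ for some $\kappa<1$ is successful if and only if*

$$\limsup_n b_n/\Gamma_\delta(n)\le1\quad\text{for all }\delta\in(0,1).$$

*(b) Every consistent policy is successful if and only if $E_ze^{\lambda\tau}<\infty$ for some $\lambda>0$.*

**Proof:** Part (a) combines Theorems 4.1 and 5.1. Sufficiency in (b) is Corollary 4.2(a).

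For necessity, note that $\Gamma_{1/2}(n)\le-\log P_z[\tau>n]$ for $n\ge2m$. If $\tau$ has no exponential moment, then $\Gamma_{1/2}(n_j)/n_j\to0$ along some sequence $n_j\to\infty$. Apply Theorem 5.1 with $b_n:=1+2\max\{\Gamma_{1/2}(n_j):n_j\le n\}$, the empty maximum being zero. □

Theorem 5.1 also shows that Corollary 4.1(a), and Corollary 4.1(c) for $\beta<1$, cannot be improved. Take $\eta^*=1/2$, $w\equiv1$ and integers $a_j\ge j+1$. Consider a ladder with rungs $0,1,2,\dots$, where $z$ is rung 0. From rung $j$, the policy $\overline g$ climbs one rung, while $\underline g$ enters an uncontrolled route that reaches $z$ in $a_j-j$ steps. A cycle under $g$ uses route $j$ with probability $2^{-j-1}$, and then has length $a_j$.

(i): Let $a_j=j+1+\lfloor(2^j/(j+1)^2)^{1/p}\rfloor$ with $p>1$. Then $E_z\tau^p<\infty$ and $P_z[\tau>s]\ge s^{-p-o(1)}$.

With probability tending to 1, each of the first $n$ cycles has length at most $m+2\delta n$, and all their centered partial sums are at least $-\delta n$. Decomposing according to the first cycle longer than $m+2\delta n$ therefore gives, for large $n$,

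$$P_z[A(\delta,n)]\ge\tfrac n2\,P_z[\tau>m+2\delta n].$$

Hence $\Gamma_\delta(n)\le(p-1+o(1))\log n$, and Theorem 5.1 applies to $b_n=b\log(n+1)$ for every $b>p-1$.

(ii): Let $a_j=j+1+\lfloor(j/(2\lambda))^{1/\beta}\rfloor$ with $0<\beta<1$. Since $\lambda a_j^\beta\le\lambda(j+1)^\beta+j/2$ and $1/2<\log2$, the moment $E_ze^{\lambda\tau^\beta}$ is finite. Also, $P_z[\tau>s]\ge2^{-2\lambda s^\beta-2}$, so

$$\Gamma_\delta(n)\le-\log P_z[\tau>m+\delta n]\le(2\lambda\delta^\beta+o(1))n^\beta.$$

For every $b>0$, Theorem 5.1 applies to $b_n=bn^\beta$ once $\delta$ is small enough.

**Information spent regularly**

It remains to examine the constants $p$ and $\lambda$. The next model builds a one-sided sequential likelihood ratio test, in the sense of Wald [17], into its dynamics.

**Theorem 5.2.** *Let $\{\eta_n\}$ be a deterministic sequence in $(0,1)$ with $\eta_n\to\eta^*$. Let $\psi$ be nondecreasing, with $\sum_ne^{-\psi(n)}<\infty$ and $\liminf\bar K_n/\psi(n)>1$. Then there is a noiseless model, irreducible under $g$ and started at $z$, in which:*

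*(a) $P_z[\tau>n]\le Ce^{-\psi(n)}$;*

*(b) $z$ has finite mean return time under every $f^\eta$, $0\le\eta\le1$;*

*(c) under the policy (3.2), the process never returns to $z$ with probability at least $1/2$, and $J(\alpha)>J(g)$ for the cost $c^0$.*

**Proof:** For a binary word $u_1\cdots u_n$, put

$$\Lambda(u_1\cdots u_n):=\sum_{i\le n}\Big(u_i\log\frac{\eta_i}{\eta^*}+(1-u_i)\log\frac{1-\eta_i}{1-\eta^*}\Big).$$

Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with means $\eta_1,\eta_2,\dots$. Lemma 4.2(c), applied to the two-state model $X_{n+1}=U_n$, gives $\Lambda(\xi_1\cdots\xi_n)/\bar K_n\to1$ a.s. Also, $n^{-1}\sum_{i\le n}\xi_i\to\eta^*$ a.s.

Using Egorov's theorem for the second limit, choose a constant $a$ and numbers $\epsilon_n\to0$ such that, with probability at least $1/2$, every word $\xi_1\cdots\xi_n$ satisfies

$$\Lambda(u_1\cdots u_n)\ge\psi(n)-a,\qquad\Big|\frac1n\sum_{i\le n}u_i-\eta^*\Big|\le\epsilon_n. \tag{5.5}$$

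Let $S$ consist of the words all of whose nonempty prefixes satisfy (5.5), and let $z$ be the empty word. An action $u\in\{0,1\}$ appends the letter $u$ if the resulting word is in $S$, and otherwise resets the state to $z$. The policies $\overline g$ and $\underline g$ always choose 1 and 0, respectively.

Under $g$, the variable $\exp\Lambda(U_1\cdots U_n)$ has mean 1. Markov's inequality and (5.5) give $P_z[\tau>n]\le e^{a-\psi(n)}$, which is (a). Thus $z$ is positive recurrent under $g$. Every state is accessible from $z$, so the chain is irreducible.

Under $f^\eta$ with $\eta\ne\eta^*$, Hoeffding's inequality shows that the second condition in (5.5) has exponentially small probability. This gives (b).

Under $\alpha$, the actions have the law of $\{\xi_i\}$. With probability at least $1/2$ there is therefore no reset, and then $J_n\to1$ for the cost $c^0$. In any case $\liminf J_n\ge J^*$ a.s., by Lemma 4.1(a) and (5.1). Fatou's lemma yields $J(\alpha)\ge(1+J^*)/2>J(g)$. □

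To apply this, let $p>1$ and $v>2p\sigma^2$, and take $\eta_n=\eta^*+\sqrt{v/n}$ for large $n$. Choose $\psi(n)=p'\log n$ with $p<p'<v/(2\sigma^2)$. The resulting model has $E_z\tau^p<\infty$, yet the implementation fails. Thus neither the constant $p$ in Corollary 4.1(b) nor the constant in (4.6) can be increased. In particular, convergence of the biases at rate $n^{-1/2}$ does not by itself guarantee $J(\alpha)=J(g)$, even if $z$ is positive recurrent under every $f^\eta$.

Similarly, let $0<\beta<1$ and $\lambda<\lambda'<\lambda''$. Choosing $d(\eta_n)\sim\lambda''\beta n^{\beta-1}$ and $\psi(n)=\lambda'n^\beta$ shows that the constant $\lambda$ in Corollary 4.1(d) cannot be increased.

Necessity has been proved only for noiseless models, and a particular model with uncontrolled noise may tolerate more information. No claim is made when the limits in Corollary 4.1 equal the critical constants. As in [11], the behavior of the estimates $\{\eta_n\}$ is a hypothesis, to be verified for the estimation scheme at hand.
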